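# Announcing Beliefs as Soon as They Are Gained in Asynchronous Byzantine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a byzantine system gain belief from trustworthy messages, which a correct agent sends *only if* it believes a given persistent formula. We ask whether they can be sent *if and only if* the formula is believed. We consider positive formulas about faults, events and hope, and asynchronous agents with perfect recall on a complete network that may lose, reorder and duplicate messages. The answer is negative already for three agents, one possible fault and a single alarm message. For finitely many messages and events, deciding whether such a protocol exists is NEXP-complete. We also give two repairs. With Lamport timestamps, there is always exactly one such protocol. In the finite case without hope operators, attaching hope chains to the messages yields a finite-state one.

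## 1 Introduction

Epistemic reasoning tells a protocol designer when an agent may act: by the Knowledge of Preconditions Principle [14], the agent must know every necessary condition of its action. It also suggests when an agent should act, namely, at the first moment it has this knowledge. Unbeatable consensus protocols [2] were obtained in this way.

In byzantine systems, knowledge has to be replaced by *belief*, $B_i\varphi := K_i(\mathit{correct}_i\to\varphi)$, and *hope*, $H_i\varphi := \mathit{correct}_i\to B_i\varphi$ [11]. Schlögl and Schmid [17] showed how an agent gains belief that some agent is faulty, or that some event has occurred. They use two kinds of messages. A *trustworthy* message is sent only by an agent that believes its content, whereas an *obviously faulty* message is never prescribed by the protocol. Both sets are computed from the protocol and given to the agents as look-up tables.

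Their results hold for every given protocol. A designer, however, starts with the intended meanings of the messages, and would like each message to be sent as soon as its meaning is believed. The two kinds of messages then compete: allowing a correct agent to send a message stops that message from exposing a faulty one. This leads to the following question: *Given a persistent formula for every message, is there a protocol in which correct agents send each message exactly when they believe its formula?* We call such an assignment of formulas a *dictionary*, and such a protocol *candid*.

Candid protocols are implementations of knowledge-based programs. Fagin, Halpern, Moses and Vardi [7] showed that such programs can have no, one or many implementations. They gave a sufficient condition for unique existence, which covers atemporal tests in synchronous systems, and determined the complexity of existence in finite-state contexts. A message-passing program without implementation, whose test refers to the future, is discussed in [9]. The underlying non-monotonicity is studied in [16], and [8, 10] address it by changing the semantics. We keep the standard semantics. To our knowledge, existence, complexity and uniqueness have not been settled for asynchronous message passing with unbounded histories and positive persistent tests.

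*Detailed contributions:* For the systems and positive formulas of Section 2, with at most $f$ byzantine agents,

1. we show that the rule "report a faulty agent to the third agent" has no candid protocol if $f\ge1$ and there is only one message, whereas a spare message on every link gives a unique candid protocol for all hope-free dictionaries about faults alone;
2. we prove that the existence of a candid protocol for a finite dictionary is NEXP-complete, with hardness for every fixed $f\ge0$, three agents and two messages, one of them spare;
3. we prove that every dictionary has exactly one candid protocol whose messages carry Lamport timestamps, although faulty agents can forge them;
4. we construct, for every finite hope-free dictionary, a finite-state candid protocol whose messages carry sets of hope chains.

Several of our tools are borrowed. The connection between liar paradoxes and kernels of digraphs appears in [5], and our hardness proof adapts Chvátal's reduction [4]. Logical clocks are due to Lamport [12], and Neiger and Toueg [15] used them in place of synchronized clocks in knowledge-based reasoning. Cutting runs down to a causal past goes back to [3] and, for byzantine agents, to [11]. Attaching paths to messages and testing them for small cuts is due to [6, 13].

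*Paper organization:* Section 2 presents the model, and Section 3 defines candid protocols. Sections 4 and 5 treat announcements of faults (1) and of events (2). Section 6 contains the repairs (3) and (4), and Section 7 concludes. All proofs are in the appendix.

## 2 The Basic Model

We use the framework of [11, 17] with an unrestricted asynchronous environment, and retain only the parts that our formulas can refer to.

There are **agents** $\mathcal A=\{1,\dots,n\}$, a non-empty set $\mathit{Msgs}$ of **messages**, and a set $\mathit{Ext}_i$ of **external events** for each agent $i$. The **haps** of $i$ are its external events, its sends $\mathit{send}(j,\mu)$ and its receipts $\mathit{recv}(j,\mu)$, where $j\ne i$. Every agent has a single initial state, so inputs are modeled as events. A **local history** is a finite sequence of sets of haps, called **entries**, with the oldest entry first. A **protocol** $P$ assigns a set $P_i(h)$ of sends to every history $h$ of every agent $i$.

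A **run** starts with correct agents and empty histories, and proceeds in rounds. A message from $j$ to $i$ is **available** once $j$ has sent it to $i$ or has become faulty. In each round, the adversary

1. may make further agents faulty, up to $f$ in total;
2. **activates** any set of correct agents, each of which performs $P_i(h_i)$ for its current history $h_i$;
3. lets agents witness any of their external events, and delivers any finite set of available messages.

A correct agent **moves** if it is activated, witnesses an event or receives a message. It then appends the set of its haps of this round to its history. Otherwise its history is unchanged. Note that messages can be lost, reordered and duplicated.

A **configuration** is the result of a finite run. It records the set of faulty agents, the external events that have occurred at each agent, and the histories of the correct agents. A history $h$ of $i$ is **attained** if $i$ is correct and has history $h$ in some configuration. If a protocol agrees with $P$ on all histories attained under $P$, it has the same runs, and we identify the two. Non-excluding liveness conditions do not change the set of configurations, so we omit them.

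**Epistemics.** We abbreviate the atom $\overline{\mathit{occurred}}_i(o)$ of [17] to $\mathit{occ}_i(o)$, for $o\in\mathit{Ext}_i$. Our **formulas** are the positive ones:
$$\psi ::= \top\mid\bot\mid \mathit{faulty}_i\mid \mathit{occ}_i(o)\mid \psi\wedge\psi\mid\psi\vee\psi\mid H_i\psi .$$
They include the nested hopes about faults and external events that are relayed in [17]. A formula is **flat** if it contains no hope operator. A flat formula without $\mathit{occ}$ atoms is a **fault formula**.

A **witness** against $\psi$ at a history $h$ of $i$ is a configuration in which $i$ is correct, has history $h$, and $\psi$ is false. Agent $i$ **believes** $\psi$ at $h$ if there is no such witness. The formula $H_i\psi$ is true in a configuration if $i$ is faulty or believes $\psi$ at its history. This is the usual semantics of $B_i$ and $H_i$.

## 3 Basics of Candid Communication

**Definition 3.1.** A *notification* is a triple $\nu=(i,j,\mu)$ with *sender* $i$, *addressee* $j\ne i$ and $\mu\in\mathit{Msgs}$. A *dictionary* assigns a formula $\psi_\nu$ to every notification. It is *finite* if $\mathit{Msgs}$ and all $\mathit{Ext}_i$ are finite, and *flat* if all its formulas are flat. A notification with $\psi_\nu=\bot$ is *spare*.

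**Definition 3.2.** A protocol $P$ is *candid* for a dictionary if, for every $\nu=(i,j,\mu)$ and every attained history $h$ of $i$,
$$\mathit{send}(j,\mu)\in P_i(h)\iff i\text{ believes }\psi_\nu\text{ at }h,$$
where belief is evaluated in the runs of $P$.

The implication from left to right is trustworthiness in the sense of [17]. In a candid protocol, correct agents never send spare notifications.

The next two lemmas hold for every protocol. The first is our tool for building witnesses.

**Lemma 3.3.**

(a) Every configuration results from a run in which all its faulty agents fail in the first round.

(b) Let $h$ be an attained history of $i$. Suppose that, after some finite run, $i$ is correct and its history is a proper prefix of $h$. If all messages received in the next entry of $h$ are available, then a round in which only $i$ moves can append this entry.

When we use (b) repeatedly, we say that $i$ *replays* $h$. The second lemma is an asynchronous strengthening of persistence.

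**Definition 3.4.** We write $h'\preceq h$ if $h'$ is a prefix of $h$, or arises from a prefix by deleting some receipts from its last entry without emptying that entry. For configurations, $c'\preceq c$ means that every atom true in $c'$ is true in $c$, and that $h'_k\preceq h_k$ for every agent $k$ that is correct in $c$.

**Lemma 3.5.** If $c'\preceq c$, then every formula that is false in $c$ is false in $c'$.

## 4 Announcing Faultiness

Consider three agents connected by alarm lines. Whoever believes that one of the others is faulty shall alert the remaining one. Further agents, if there are any, only exchange heartbeats with everybody.

**Theorem 4.1.** Let $n\ge3$, $f\ge1$ and $\mathit{Msgs}=\{\mu\}$. Let $\psi_{(i,j,\mu)}=\mathit{faulty}_k$ whenever $\{i,j,k\}=\{1,2,3\}$, and let all other formulas be $\top$. This dictionary has no candid protocol.

Informally, if a correct agent 1 can never alert agent 2, then such an alert exposes agent 1, and agent 2 must alert agent 3. If a correct agent 1 can alert agent 2, then agent 2 never has a reason to alert agent 3. Going around the triangle gives an odd number of negations.

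The cyclic definition of believed faultiness in [17] is resolved by iteration, because convicting one agent only helps to convict others. The cycle in Theorem 4.1 runs through the protocol itself and has no fixpoint. For fault formulas, it disappears once faulty agents have a way to expose themselves that does not depend on the protocol.

Call $F\subseteq\mathcal A\setminus\{i\}$ with $|F|\le f$ *compatible* with a history $h$ of $i$ if every $\mathit{recv}(j,\mu)$ in $h$ satisfies $j\in F$ or $F\models\psi_{(j,i,\mu)}$. Here $F\models\psi$ means that the fault formula $\psi$ holds when $F$ is the set of faulty agents.

**Theorem 4.2.** Suppose that a dictionary contains only fault formulas, and that every ordered pair of distinct agents has a spare notification. Then there is exactly one candid protocol. In it, the sender of $\nu$ sends $\nu$ at $h$ iff $F\models\psi_\nu$ for every $F$ compatible with $h$.

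## 5 Announcing Occurrences of Haps

Spare messages no longer suffice when formulas can refer to events. A *kernel* of a digraph, possibly with loops, is a vertex set $K$ such that $u\in K$ iff no arc leads from $u$ into $K$.

**Theorem 5.1.** Let $f\ge0$ and $\ell\ge1$. Given a Boolean formula $R(u,v)$ defining the arcs of a digraph on $\{0,1\}^\ell$, one can construct in polynomial time a finite flat dictionary whose candid protocols are in bijection with the kernels of this digraph. It has three agents and two messages, one of which is spare on every link.

Although histories are unbounded, the existence question remains decidable. The *skeleton* of a history is obtained by deleting from each entry the haps that occur in earlier entries, and then deleting all empty entries.

**Lemma 5.2.** Under any protocol, let $h$ and $h'$ be attained histories of $i$ with the same skeleton. Let $c$ be a configuration in which $i$ is correct and has history $h$. Replacing $h$ by $h'$ in $c$ yields a configuration that satisfies the same formulas.

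**Theorem 5.3.** Given $f$ and an explicitly listed finite dictionary, it is NEXP-complete to decide whether a candid protocol exists. The upper bound allows arbitrarily nested hope. The lower bound holds for every fixed $f\ge0$, already for flat dictionaries with three agents and two messages.

## 6 Restoring Candor

We now allow notifications to carry a *tag*, which faulty agents can choose freely. A tagged protocol is *candid* if, at every attained history, an agent sends at least one tagged copy of its notification $\nu$ iff it believes $\psi_\nu$. Belief is evaluated in the runs of the tagged protocol. In particular, a correct agent can send a tag only along with a notification that it believes.

**Clocks.** Our first tags are natural numbers, called *stamps*.

**Definition 6.1.** The empty history has *clock* $0$. Appending an entry sets the clock to one plus the maximum of the old clock and all stamps received in this entry. A protocol is *clocked* if every message sent at a history $h$ is stamped with the clock of $h$. We write $C_s$ for the set of configurations in which all correct agents have clock at most $s$.

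Stamps do not make the system synchronous. A faulty agent can send a huge stamp in the first round, and every witness in which that agent is correct then lies far in the future. The criterion of "providing witnesses" in [7] asks for witnesses no later than the present, so it need not apply. For positive formulas, however, witnesses can be found that are no later in *logical* time.

**Lemma 6.2.** For a clocked protocol and every $s$:

(a) $C_s$ depends only on the values of the protocol at histories with clock less than $s$;

(b) if there is a witness against $\psi$ at a history with clock at most $s$, then there is one in $C_s$.

**Theorem 6.3.** For every $f\ge0$, every dictionary has exactly one clocked candid protocol. If the dictionary is finite, this protocol is computable.

**Hope chains.** Stamps are unbounded, so Theorem 6.3 does not provide finite look-up tables. For flat dictionaries, we obtain such tables from a variant of the hope chains of [17] that lists notifications instead of agents.

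**Definition 6.4.** A *chain for $i$* is a word $\nu_1\cdots\nu_m a$ with $m\ge0$ such that:

- the notifications $\nu_1,\dots,\nu_m$ are pairwise distinct;
- $\nu_1$ is addressed to $i$, and each $\nu_{k+1}$ is addressed to the sender of $\nu_k$;
- the *ending* $a$ is $\top$, $\bot$ or an atom $\mathit{occ}_j(o)$, where $j$ is the sender of $\nu_m$, or $j=i$ if $m=0$.

The chain *avoids* $F$ if none of its senders is in $F$. For a set $T$ of chains and a sequence $u$ of notifications, let $T/u=\{v\mid uv\in T\}$.

We write $T\Vdash_i\psi$ if the following holds for every $F\subseteq\mathcal A\setminus\{i\}$ with $|F|\le f$: the endings of the chains in $T$ that avoid $F$, together with the atoms $\mathit{faulty}_k$ for $k\in F$, propositionally imply $\psi$.

**Definition 6.5.** A *tag* for a notification $\nu$ with sender $i$ is a set $T$ of chains for $i$ in which $\nu$ does not occur. It is *valid* if $\top\in T$, $T\Vdash_i\psi_\nu$, and every non-empty $T/\nu'$ is a valid tag for $\nu'$.

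A valid tag thus justifies the belief of its sender and of everybody it quotes. An agent may also find itself misquoted. Rule (Y4) below turns this discovery into chains that the agent can pass on.

**Definition 6.6.** For a history $h$ of $i$, the set $Y_i(h)$ consists of the following chains.

- **(Y1)** $\top$, and $\mathit{occ}_i(o)$ for every external event $o$ in $h$.
- **(Y2)** If $\nu$ is received with a valid tag $T$: all $\nu v$ with $v\in T$. We call these *received chains*.
- **(Y3)** If $\nu$ is received with an invalid tag: $\nu\top$ and $\nu\bot$.
- **(Y4)** If a chain $u\nu v$ is received in some entry, $\nu$ has sender $i$, and no earlier entry sends $\nu$ with a tag containing $v$: this chain with its ending replaced by $\bot$. If $v=\top$, also $u\bot$.

The set $W_i(h)$ consists of $Y_i(h)$ and all chains for $i$ that have a sender from which an invalid tag was received in $h$. In the *chain protocol*, agent $i$ sends each of its notifications with every valid tag $T\subseteq W_i(h)$.

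**Theorem 6.7.** For every $f\ge0$ and every finite flat dictionary, the chain protocol is finite-state and uses finitely many tags. For every notification $\nu$ with sender $i$ and every attained history $h$ of $i$, the following are equivalent:

(i) $i$ sends $\nu$ with some tag at $h$;

(ii) $i$ believes $\psi_\nu$ at $h$;

(iii) $Y_i(h)\Vdash_i\psi_\nu$.

In particular, the chain protocol is candid.

## 7 Conclusions

We showed that the instruction to announce a persistent fact exactly when it is believed can be contradictory, and that recognizing the consistent finite dictionaries is NEXP-complete. The contradiction disappears when messages reveal enough about their origin. Lamport timestamps suffice for all positive formulas, and finitely many chain tags suffice for finite flat dictionaries.

Chain tags can be exponentially long, and we make no claim of efficiency. It remains open whether a constant number of extra bits always suffices, and whether finitely many tags suffice for finite dictionaries with nested hope.

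## A Proofs for Section 3

**Proof of Lemma 3.3.**

1. For (a), let the agents in question fail in the first round. Keep all external events and all moves of the other agents. Every delivered message is still available.
2. For (b), since $h$ is attained, its next entry is produced from the current prefix in some run. Activate $i$ iff it was activated there, and supply the same events and receipts. ∎

**Proof of Lemma 3.5.** We use induction on the formula, for all pairs $c'\preceq c$ at once. Constants, atoms, $\wedge$ and $\vee$ are immediate. Let $H_k\chi$ be false in $c$.

1. Agent $k$ is correct in $c$, hence in $c'$, and there is a witness $e$ against $\chi$ at $h_k$.
2. Take a run leading to $e$. Stop it as soon as $k$ has as many entries as $h'_k$. In the last round, withhold the receipts that were deleted to obtain $h'_k$.
3. The result is a configuration $e'\preceq e$ in which $k$ is correct and has history $h'_k$.
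4. By the induction hypothesis, $\chi$ is false in $e'$. So $H_k\chi$ is false in $c'$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.1.** Suppose that there is a candid protocol. We compute modulo 3 on $\{1,2,3\}$, so the notification from $i$ to $i+1$ means $\mathit{faulty}_{i-1}$. Let $S_i$ be the statement that $i$ sends to $i+1$ at some attained history containing no receipt from $i+1$.

1. *If $S_{i-1}$ fails, then $S_i$ holds.* Let $h$ be the history of $i$ whose only entry is $\{\mathit{recv}(i-1,\mu)\}$. It is attained, because $i-1$ may be faulty.

   In a witness against $\mathit{faulty}_{i-1}$ at $h$, both $i$ and $i-1$ are correct, and $i$ has sent nothing. So $i-1$ has sent to $i$ at a history without a receipt from $i$, which is $S_{i-1}$. Hence there is no witness, and by candor $i$ sends to $i+1$ at $h$.

2. *If $S_{i-1}$ holds, then $S_i$ fails.* Let $g$ be a history of $i-1$ as in $S_{i-1}$, and let $h$ be any attained history of $i$. Make $i+1$ the only faulty agent. Activate the agents $4,\dots,n$, which believe $\top$ and therefore send to everybody.

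   As $g$ has no receipt from $i$, agent $i-1$ can replay $g$ and then send to $i$. Now every message to $i$ is available, so $i$ can replay $h$. This gives a witness against $\mathit{faulty}_{i-1}$ at $h$. By candor, $i$ does not send to $i+1$ at $h$.

3. By steps 1 and 2, $S_1\Leftrightarrow\neg S_3\Leftrightarrow S_2\Leftrightarrow\neg S_1$, a contradiction. ∎

**Proof of Theorem 4.2.** Let $P^*$ be the protocol in the statement. For $|F|\le f$ and $j\notin F$, let $g_{j,F}$ be the history of $j$ whose only entry receives one spare notification from each member of $F$. For $F=\emptyset$, take the empty history. These histories are attained under every protocol. Consider the following two properties.

(a) Correct agents send $\nu$ only when $\psi_\nu$ is true.

(b) At $g_{j,F}$, agent $j$ sends each of its notifications $\nu$ with $F\models\psi_\nu$.

1. Under (a), if $i$ is correct and has history $h$, then the current set of faulty agents is compatible with $h$. This holds because fault formulas stay true when the set grows.
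2. Under (b), every $F$ compatible with an attained history $h$ of $i$ occurs in this way. Make $F$ faulty, give each $j\notin F\cup\{i\}$ the history $g_{j,F}$, activate these agents, and let $i$ replay $h$.
3. So under (a) and (b), agent $i$ believes a fault formula at an attained $h$ iff all compatible sets satisfy it.
4. Every candid protocol has (a), since the beliefs of correct agents are true. By (a), only faulty agents send spare notifications. Thus $j$ believes at $g_{j,F}$ that all members of $F$ are faulty, which gives (b). By step 3, the protocol is $P^*$.
5. Conversely, $P^*$ has (a) by induction on the rounds, using step 1 for the rounds so far. It has (b) because every set compatible with $g_{j,F}$ contains $F$. By step 3, it is candid. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** We again compute modulo 3. Agent $i$ has the events $e_{i,b,z}$ for $1\le b\le\ell$ and $z\in\{0,1\}$. Put $x_{i,b,z}=\mathit{occ}_i(e_{i,b,z})$ and
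$$\mathit{clash}_i=\bigvee_b(x_{i,b,0}\wedge x_{i,b,1}),\qquad \mathit{full}_i=\bigwedge_b(x_{i,b,0}\vee x_{i,b,1}).$$

Let $R_1=R$, and let $R_2$ and $R_3$ express $u=v$. To obtain the formula $N_i$, write $\neg R_i(u,v)$ in negation normal form. Then replace the literals $u_b,\neg u_b,v_b,\neg v_b$ by $x_{i,b,1},x_{i,b,0},x_{i-1,b,1},x_{i-1,b,0}$, respectively.

Let $\mathit{Msgs}=\{\mu,\mu'\}$. The notification $(i,i+1,\mu)$ gets the formula
$$\psi_i=\bigvee_k\mathit{faulty}_k\ \vee\ \mathit{clash}_i\ \vee\ \Bigl(\mathit{full}_i\wedge\bigl(\mathit{clash}_{i-1}\vee(\mathit{full}_{i-1}\wedge N_i)\bigr)\Bigr).$$
All other notifications are spare.

A history of $i$ *clashes* if it contains both $e_{i,b,0}$ and $e_{i,b,1}$ for some $b$. It *spells* $u$ if its external events are exactly the $e_{i,b,u_b}$. If it neither clashes nor spells a string, it is *incomplete*. It is *clean* if it contains no receipt other than $\mathit{recv}(i-1,\mu)$.

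Call a protocol *regular* if, at attained histories, every agent $i$

(a) sends nothing except $\mu$ to $i+1$;

(b) sends whenever its history clashes;

(c) does not send when its history is clean and incomplete.

For a regular protocol, let $V_i$ be the set of all $u$ such that $i$ sends at some clean attained history spelling $u$. For $V\subseteq\{0,1\}^\ell$, put
$$\Gamma_i(V)=\{u\mid \text{there is no }v\in V\text{ with }R_i(u,v)\}.$$

1. *Every candid protocol is regular.* Properties (a) and (b) are clear. For (c), let $h$ be attained, clean and incomplete. In a run without faults, let $i-1$ witness a clash and send, and let $i$ replay $h$. This is a witness against $\psi_i$.

2. *In a regular protocol, $i$ believes $\psi_i$ at an attained $h$ iff $h$ is not clean, or clashes, or contains a receipt and spells some $u\in\Gamma_i(V_{i-1})$.*

   If $h$ is not clean, then some agent is faulty by (a). If $h$ clashes, then $\mathit{clash}_i$ holds. In both cases $i$ believes $\psi_i$. So let $h$ be clean and without a clash.

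   - If $h$ has no receipt, then replaying $h$ alone gives a witness, since $i-1$ has no events.
   - If $h$ is incomplete, then the run of step 1 gives a witness.
   - Otherwise $h$ has a receipt and spells some $u$. Suppose that $R_i(u,v)$ holds for some $v\in V_{i-1}$. In a run without faults, let $i+1$ witness a clash and send to $i-1$. Let $i-1$ replay a clean history spelling $v$ at which it sends, and activate it. Finally, let $i$ replay $h$. This is a witness.

     Conversely, a witness at $h$ has no faults and no clash at $i-1$. In it, $i-1$ has sent at a history that is clean by (a), and hence spells some $v$ by (c). Thus $v\in V_{i-1}$. As there is no clash, the final history of $i-1$ still spells $v$. So $N_i$ is false, which means $R_i(u,v)$.

3. For a triple $K=(K_1,K_2,K_3)$ of subsets of $\{0,1\}^\ell$, define $P^K$ as follows. Agent $i$ sends $\mu$ to $i+1$ iff its history is not clean, or clashes, or contains a receipt and spells some $u\in K_i$. It sends nothing else. This protocol is regular. It has $V_i=K_i$, because a clash at $i-1$ makes the required receipt available. In particular, different triples give different protocols.

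4. By steps 1–3, the candid protocols are exactly the $P^K$ with $K_i=\Gamma_i(K_{i-1})$ for all $i$. For $i=2,3$, these equations say that $K_2$ is the complement of $K_1$ and that $K_3=K_1$. The equation for $i=1$ then says that $K_1$ is a kernel. ∎

**Proof of Lemma 5.2.** Call an entry *new* if it contains a hap that occurs in no earlier entry.

1. Take a run leading to $c$. In the round in which $i$ appends the $k$-th new entry of $h$, let it append the $k$-th new entry of $h'$ instead. Suppress all other moves of $i$. Insert the remaining entries of $h'$ as extra rounds in which only $i$ moves, directly after the preceding new entry, or at the start if there is none.
2. Every hap of $i$ first occurs in the same original round as before. Available messages stay available, so all deliveries to and from $i$ remain possible. The moves of $i$ obey the protocol because $h'$ is attained. Hence the replacement yields a configuration, with the same true atoms as $c$.
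3. The claim about formulas follows by induction, for all such replacements at once. For $k\ne i$, the truth of $H_k\chi$ depends only on the status and history of $k$. For $H_i\chi$, the replacement turns witnesses at $h$ into witnesses at $h'$ and vice versa, by the induction hypothesis. ∎

**Proof of Theorem 5.3.**

*Membership.*

1. By Lemma 5.2, belief at an attained history depends only on its skeleton. So every candid protocol is given by a table indexed by skeletons. An agent with $m$ haps has at most $(m+1)^m$ skeletons, and $m$ is polynomial in the input size. We guess such a table.
2. The *image* of a configuration is obtained by replacing its histories by their skeletons. Under the guessed protocol, the image determines which messages are available and what each agent would send. It therefore determines the possible images after one more round. So the set of all images can be computed in exponential time.
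3. By Lemma 5.2, there is a witness against $\chi$ at an attained history $h$ of $i$ iff $\chi$ is false in some configuration in which $i$ is correct and has the skeleton of $h$. By induction, all subformulas of the dictionary can thus be evaluated on images. We do so and check Definition 3.2.

*Hardness.* The following problem is NEXP-complete (oracle 3-satisfiability [1]). The input is a Boolean formula $B(z,b_1,b_2,b_3,t_1,t_2,t_3)$ with $z\in\{0,1\}^r$, $b_k\in\{0,1\}^s$ and $t_k\in\{0,1\}$. The question is whether some $A\colon\{0,1\}^s\to\{0,1\}$ makes $B(z,b_1,b_2,b_3,A(b_1),A(b_2),A(b_3))$ true for all $z,b_1,b_2,b_3$.

1. Take as vertices all pairs $(b,t)$ and all tuples $(z,b_1,b_2,b_3,t_1,t_2,t_3)$, encoded as strings of a common length. Unused strings are isolated vertices.
2. Add the arcs $(b,t)\to(b,1-t)$. Give every tuple that falsifies $B$ a loop and arcs to $(b_k,1-t_k)$ for $k=1,2,3$. A Boolean formula for this arc relation can be written down in polynomial time.
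3. A kernel contains all vertices without outgoing arcs, no vertex with a loop, and exactly one vertex $(b,A(b))$ for each $b$. Such a set is a kernel iff every falsifying tuple has $A(b_k)\ne t_k$ for some $k$, that is, iff $A$ is a solution.
4. Theorem 5.1 completes the reduction. ∎

## D Proofs for Section 6

**Proof of Lemma 6.2.** By Lemma 3.3(a), we consider only runs in which all faults occur in the first round.

1. Every move increases the clock. In a run leading to a member of $C_s$, all activations therefore happen at clocks less than $s$. This proves (a).
2. For (b), take a run leading to a witness $c$. Suppress every move that starts at a clock of at least $s$ in this run. Withhold every delivery with a stamp of at least $s$. If withholding empties an entry, suppress that move as well.
3. In the original run, receiving a stamp of at least $s$ raises the clock above $s$, so all later moves of that agent are suppressed. Hence every remaining move starts from the same history as before. Moreover, every correct agent $k$ ends with a history $h'_k\preceq h_k$ whose clock is at most $s$.
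4. A remaining delivery from a correct sender has a stamp less than $s$. It was therefore sent at a clock less than $s$, and this send remains. So we have obtained a run, which leads to some $c'\in C_s$ with $c'\preceq c$.
5. An agent whose clock in $c$ is at most $s$ keeps its entire history. By Lemma 3.5, $c'$ is the required witness. ∎

**Proof of Theorem 6.3.**

1. Consider any clocked protocol. By Lemma 6.2(b) and induction on formulas, truth in members of $C_s$ can be evaluated using only witnesses from $C_s$. The same holds for belief at histories with clock at most $s$.
2. By Lemma 6.2(a), belief at histories with clock $s$ is therefore determined by the values of the protocol at smaller clocks.
3. Define $P$ by recursion on $s$. At a history with clock $s$, an agent sends its notification $\nu$ with stamp $s$ iff $C_s$ contains no witness against $\psi_\nu$ at this history. By steps 1 and 2, $P$ is well defined and candid.
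4. Let $Q$ be clocked and candid. Change $Q$ so that at unattained histories it sends all notifications, properly stamped. This does not change its runs. There are no witnesses at unattained histories, so $Q$ now satisfies the recursion of step 3. By induction on $s$, it equals $P$.
5. For a finite dictionary, there are only finitely many histories with at most $s$ entries and all stamps less than $s$. A run to a member of $C_s$ whose faults all occur in the first round uses only such histories. So $C_s$ can be found by a finite search, and the recursion is effective. ∎

**Proof of Theorem 6.7.** Chains do not repeat notifications, so there are finitely many chains and tags. An agent needs to remember only $Y_i$, the senders of invalid tags, and the set of messages it has sent. Hence the protocol is finite-state. Note that $Y_i$ and $W_i$ only grow along a history, and that $\Vdash_i$ is preserved when chains are added.

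*(i) implies (ii).* Fix a finite run, and let $F$ be its final set of faulty agents.

1. We claim the following for every $k\notin F$ and every chain $w$ that avoids $F$ and belongs to $W_k$ after $t$ rounds. The ending of $w$ is true at that time. Moreover, whenever $w=u\nu'v$, the notification $\nu'$ has been sent with a tag containing $v$ within the first $t$ rounds.
2. We use induction on $t$. For $t=0$, the only chain is $\top$. For chains from (Y1), the claim is clear. Agents outside $F$ send only valid tags, so the chains added because of invalid tags do not avoid $F$.
3. Let $w=\nu_1w'$ avoid $F$ and be received in round $t$. Its tag was sent in some round $t'\le t$, so $w'$ belonged to the sender's set $W$ after $t'-1$ rounds. The induction hypothesis gives the claim for $w$. It also shows that all sends named in $w'$ took place before round $t$. As the sender of $\nu_1$ is not $k$, the chain $w$ does not trigger (Y4).
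4. Apart from $k$, a chain added by (Y4) has the same senders as the chain that triggered it. By step 3, it does not avoid $F$. This proves the claim.
5. Now let $T\subseteq W_i(h)$ be a valid tag for $\nu$. Consider any configuration in which $i$ is correct and has history $h$, and let $F$ be its set of faulty agents. By the claim, all chains in $T$ that avoid $F$ have true endings. Since $T\Vdash_i\psi_\nu$, the formula $\psi_\nu$ is true.

*(ii) implies (iii).* Suppose that (iii) fails for the set $F$. Let $A$ be the set of endings of the chains in $Y_i(h)$ that avoid $F$. Then $\bot\notin A$. Since $\psi_\nu$ is flat and positive, it is false whenever all true atoms lie in $A\cup\{\mathit{faulty}_k\mid k\in F\}$. We construct a witness.

1. In the first round, make $F$ faulty. Every agent outside $F\cup\{i\}$ witnesses those of its events that are named in $A$. It also receives the empty tag, which is invalid, from every member of $F$.
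2. Now let $i$ replay $h$, entry by entry. Before each entry, we must make its receipts available without moving $i$. Only senders outside $F$ need attention. By (Y3) and $\bot\notin A$, their tags are valid. Consider such a receipt, of $\nu_1$ with tag $T$, and put $Z=\{\nu_1v\mid v\in T\}\subseteq Y_i(h)$.
3. Let $u=\nu_1\cdots\nu_m$, with $m\ge1$, satisfy $Z/u\neq\emptyset$ and have no sender in $F\cup\{i\}$. Let $k$ be the sender of $\nu_m$. We show, by downward induction on $m$, that $k$ can be made to send $\nu_m$ with the tag $Z/u$. This tag is valid, so it suffices to put every $v\in Z/u$ into $W_k$ and then activate $k$.

   If $v$ has a sender in $F$, then $v\in W_k$ by step 1. Otherwise $uv$ avoids $F$, and there are three cases.

   - If $v$ is just an ending, then it lies in $A$. So it is $\top$ or names an event that $k$ has witnessed.
   - If $v=\nu'v'$ and the sender of $\nu'$ is not $i$, then by induction $\nu'$ can be sent with the tag $Z/u\nu'$, which contains $v'$. Deliver it to $k$.
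   - If $v=\nu'v'$ and the sender of $\nu'$ is $i$, then $uv$ has not triggered (Y4), because $\bot\notin A$. So an earlier entry of $h$, which has already been replayed, sends $\nu'$ with a valid tag containing $v'$. Deliver it to $k$.
4. The case $u=\nu_1$ makes the required message available. At the end, $i$ is correct and has history $h$, the set of faulty agents is $F$, and all events that have occurred are named in $A$. This is a witness against $\psi_\nu$.

*(iii) implies (i).* If $h$ already contains a send of $\nu$, then its tag is still valid and contained in $W_i(h)$. So assume that it does not. Write $Y=Y_i(h)$, and let $T$ be the set of chains in $Y$ in which $\nu$ does not occur. We show that $T$ is a valid tag for $\nu$.

1. Let $u$ be a sequence of notifications with $T/u\ne\emptyset$. Let $\nu'$ be the last notification of $\nu u$, and let $k$ be its sender. Unfolding Definition 6.5, we must show that $\top\in T/u$ and $T/u\Vdash_k\psi_{\nu'}$.
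2. Both statements hold with $Y$ in place of $T$. For empty $u$, they are (Y1) and (iii). For non-empty $u$, there are two cases. Either a received chain begins with $u$, and then $Y/u$ includes a valid tag for $\nu'$. Or $u$ stems from (Y3), and then $Y/u$ contains $\top$ and $\bot$. Since $\nu$ does not occur in $u$, we also get $\top\in T/u$.
3. A chain in $Y/u$ that is missing from $T/u$ has the form $u'\nu v$. The chain $uu'\nu v$ stems from (Y2) or (Y4), so some received chain begins with $uu'\nu$. By the validity of its tag, $uu'\nu\top$ was received as well.
4. Agent $i$ has never sent $\nu$, so (Y4) puts $uu'\bot$ into $Y$. Chains do not repeat notifications, so $\nu$ does not occur in $uu'$. Hence $u'\bot\in T/u$.
5. The chain $u'\bot$ avoids every set that $u'\nu v$ avoids, and its ending implies every formula. Thus $Y/u\Vdash_k\psi_{\nu'}$ implies $T/u\Vdash_k\psi_{\nu'}$. ∎
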